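\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{bm,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{obs}[thm]{Observation}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\PD}{PD}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\Ess}{\mathbb S}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\vec}{\bm}

\begin{document}

\title{Optimal Guarantees for Tyler's M-estimator via Overlap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tyler's M-estimator is a standard way to recover the shape matrix of an elliptical distribution. Franks and Moitra proved that it attains the Gaussian rate in spectral norm up to logarithmic factors, and Lau and Ramachandran removed those factors. Both proofs establish an expansion property of the samples and then rely on the analysis of a gradient flow for operator scaling.

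Here we give a short, elementary proof of the optimal bound. We evaluate the equation defining the estimator at its top and bottom eigenvectors and subtract. What remains is to bound an average of independent scalars, which takes Bernstein's inequality and one net on the sphere. The same calculation shows that Tyler's iterative procedure converges linearly from its first step, so that the number of iterations is logarithmic in the dimension and the condition number.
\end{abstract}

\section{Introduction}

About $p/\eps^2$ samples from a Gaussian on $\RR^p$ determine its covariance matrix to relative error $\eps$ in spectral norm. For heavy-tailed data the sample covariance has no such guarantee. If the distribution is elliptical, however, its geometry is still described by a \emph{shape matrix} $\Sigma$, and Tyler \cite{Tyl87} found an estimator $\widehat\Sigma$ whose law does not depend on the tails at all. The price is that $\widehat\Sigma$ is given only implicitly, as the fixed point of a nonlinear map.

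Finite sample bounds came much later. Soloveychik and Wiesel \cite{SW15} bounded the Frobenius error in terms of the conditioning of $\Sigma$, and \cite{ZCS16,RKN23} treat the regime in which the number of samples is proportional to $p$. The main theorem of Franks and Moitra \cite[Theorem 1.1]{FM20} states that $n\geq Cp\log^2p/\eps^2$ samples give relative spectral error $\eps$, with failure probability $\exp(-\Omega(n\eps^2/\log^2p))$. Lau and Ramachandran \cite{LR25} proved the same statement without the logarithms. Both works view the estimator as the solution to a scaling problem, and both have two substantial steps:
\begin{enumerate}
\item Expansion forces the scaling to be near the identity. For this, \cite{FM20} invoke a theorem of Kwok, Lau and Ramachandran \cite{KLR19} on quantum expanders, while \cite{LR25} prove an analogue for \emph{$\infty$-expansion}. In each case one follows a gradient flow, shows that the error decays along it, and checks that expansion is not lost on the way.
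\item Random unit vectors expand. The proof in \cite{FM20} uses a Cheeger inequality and a union bound over subsets of the samples and projections of each rank. The proof in \cite{LR25} passes to a pseudorandomness condition on subsets, verifies it for Gaussian vectors, and transfers it to the sphere.
\end{enumerate}

We replace the first step by a few lines of linear algebra (Lemma~\ref{lem:key}). The hypothesis they require concerns only two directions at a time, and it follows from the same net argument that controls the sample covariance. No scaling theory, gradient flow, geodesic convexity or union bound over subsets is needed.

Our first theorem is the optimal form of the Franks--Moitra theorem. The statement is that of \cite[Theorem 1.1]{LR25}; our contribution is the proof. Throughout, $p\geq2$, $\tr\Sigma=p$, and $C,c>0$ are absolute constants.

\begin{thm}[Spectral norm]\label{thm:op}
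Let $0<\eps\leq1$. Given $n\geq Cp/\eps^2$ independent samples from an elliptical distribution with shape $\Sigma$, with probability at least $1-\exp(-cn\eps^2)$ Tyler's M-estimator exists and
$$\|I_p-\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{op}\leq\eps.$$
\end{thm}

Replacing $\eps$ by $\eps/\sqrt p$ gives the next statement, which contains \cite[Theorem 1.2]{FM20}.

\begin{thm}[Frobenius norm]\label{thm:frob}
Let $0<\eps\leq1$ and $n\geq Cp^2/\eps^2$. With probability at least $1-\exp(-cn\eps^2/p)$,
$$\|I_p-\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}\|_{F}\leq\eps.$$
\end{thm}

The method also handles the algorithm. Write $\kappa(A)=\lambda_{\max}(A)/\lambda_{\min}(A)$ for the condition number.

\begin{thm}[Convergence of the iteration]\label{thm:iter}
Let $n\geq Cp$. With probability at least $1-\exp(-cn)$, for every $t\geq0$ the output $\overline\Sigma_t$ of $t$ steps of Tyler's iterative procedure satisfies
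$$\|I_p-\widehat\Sigma^{1/2}\overline\Sigma_t^{-1}\widehat\Sigma^{1/2}\|_{op}\leq2\kappa(\Sigma)\,(7/8)^t.$$
In particular, this error is at most $\eps$ in Frobenius norm once $t\geq8\log\left(2\sqrt p\,\kappa(\Sigma)/\eps\right)$.
\end{thm}

\begin{rem}[Number of iterations]
The bound in \cite{FM20,LR25} is $O(|\log\det\Sigma|+p+\log(1/\eps))$. Theorem~\ref{thm:iter} implies it, with $\log p$ in place of $p$. Indeed, if $\lambda_1\geq\dots\geq\lambda_p$ are the eigenvalues of $\Sigma$, then by the AM-GM inequality
$\kappa(\Sigma)\det\Sigma=4\cdot\frac{\lambda_1}{2}\cdot\frac{\lambda_1}{2}\cdot\lambda_2\cdots\lambda_{p-1}\leq4$.
To our knowledge this improvement is new.
\end{rem}

\section{Tyler's M-estimator and overlap}

Tyler's equation writes a matrix as a weighted sample covariance, with weights that lie between the extreme eigenvalues of that same matrix. The top eigenvalue is therefore nearly an average of numbers no larger than itself, and the bottom eigenvalue is nearly an average of numbers no smaller than itself. If the two averages draw on the same samples to a significant extent, the two eigenvalues must be close. This section sets up the definitions needed to say so precisely.

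\subsection{Elliptical distributions}

Let $\PD(p)$ be the set of real positive definite $p\times p$ matrices. Samples from a centered elliptical distribution with shape $\Sigma\in\PD(p)$ have the form $x_i=u_i\Sigma^{1/2}v_i$, where $v_1,\dots,v_n$ are independent and uniform on the unit sphere $\Ess^{p-1}$, and the $u_i$ are nonzero scalars independent of them. For a tuple $\vec x=(x_1,\dots,x_n)$ of nonzero vectors and $A\in\PD(p)$, put
$$T_{\vec x}(A)=\frac pn\sum_{i=1}^n\frac{x_ix_i^\top}{x_i^\top A^{-1}x_i}.$$
This map commutes with multiplication by positive scalars, and takes values in $\PD(p)$ when the $x_i$ span $\RR^p$.

\begin{dfn}[The estimator and the iterative procedure]
If $T_{\vec x}$ has exactly one fixed point of trace $p$ in $\PD(p)$, we say that Tyler's M-estimator exists and call this fixed point $\widehat\Sigma$. The iterative procedure sets $\Sigma_0=I_p$ and $\Sigma_{t+1}=T_{\vec x}(\Sigma_t)$, and after $t$ steps returns $\overline\Sigma_t=p\Sigma_t/\tr\Sigma_t$.
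\end{dfn}

Kent and Tyler \cite[Theorems 1 and 2]{KT88} showed that the estimator exists if $n>p$ and, for $0<k<p$, every $k$-dimensional subspace contains fewer than $kn/p$ samples. For elliptical samples with $n>p$ this holds almost surely, since any $p$ of them are linearly independent. Appendix~\ref{sec:exist} gives a short independent proof of existence on the event that we use.

As in \cite[Observation 3.1]{FM20}, a change of variables lets us work with $\vec v$ instead of $\vec x$. The following is immediate from the formula for $T$.

\begin{obs}\label{obs:equiv}
If $y_i=s_iGx_i$ for an invertible matrix $G$ and nonzero scalars $s_i$, then
$T_{\vec y}(GAG^\top)=G\,T_{\vec x}(A)\,G^\top$ for all $A\in\PD(p)$.
\end{obs}

\subsection{Overlap}

Both properties of the samples that we need are read off from one function.

\begin{dfn}[Balance and overlap]
For a tuple $\vec v$ of $n$ unit vectors and $a,b\in\Ess^{p-1}$, let
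\begin{equation}\label{eq:F}
F_{\vec v}(a,b)=\frac pn\sum_{i=1}^n\min\{\ip{v_i}{a}^2,\ip{v_i}{b}^2\}.
\end{equation}
\begin{itemize}
\item The tuple $\vec v$ is \emph{$\delta$-balanced} if $|F_{\vec v}(a,a)-1|\leq\delta$ for all $a$, that is, if $\|\frac pn\sum_iv_iv_i^\top-I_p\|_{op}\leq\delta$.
\item The \emph{overlap} of $\vec v$ is $\min_{a,b}F_{\vec v}(a,b)$.
\end{itemize}
\end{dfn}

Balance alone does not control the fixed points. The standard basis is $0$-balanced, yet its map $T$ fixes every positive diagonal matrix. Its overlap is zero.

Overlap is borrowed from the theory of Markov chains. When $\vec v$ is $0$-balanced, each direction $a$ gives a probability vector $(\frac pn\ip{v_i}{a}^2)_{i}$, and the overlap is the ergodicity coefficient of Dobrushin \cite{Dob56} for this family. Lemma~\ref{lem:key} adapts the classical proof that a stochastic matrix with overlapping rows shrinks the oscillation of a function. Gaubert and Qu \cite{GQ15} extended that principle to general cones, including the positive semidefinite cone, and related it to contraction of nonlinear maps in Hilbert's projective metric. That metric was applied to scaling in \cite{FL89,GP15}, under strict positivity hypotheses which fail here because $\ip{v_i}{a}$ can vanish. Following extreme eigenvalues or extreme weights is also an old idea in the study of M-estimators: it appears in qualitative form in \cite{Tyl87,KT88} and in asymptotic form in \cite{CPS15}.

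The closest earlier hypothesis on the samples is the pseudorandom condition of \cite{LR25}, which asks that every half of the vectors have a large second moment in every direction. It implies a lower bound on the overlap, because one of $a,b$ attains the minimum in \eqref{eq:F} for at least half of the indices. The advantages of overlap are that it enters the fixed point equation directly, and that $F_{\vec v}(a,b)$ is a plain average of independent terms.

\subsection{Technical contributions}

Theorem~\ref{thm:op} follows from one deterministic statement and one probabilistic statement.

\begin{thm}\label{thm:fixed}
Suppose $\vec v$ is $\delta$-balanced and has overlap at least $\gamma>\delta$. Then every fixed point $B\in\PD(p)$ of $T_{\vec v}$ satisfies
$$\kappa(B)\leq\frac{\gamma+\delta}{\gamma-\delta}.$$
\end{thm}

\begin{thm}\label{thm:random}
Let $0<\delta\leq1/16$, and let $v_1,\dots,v_n$ be independent and uniform on $\Ess^{p-1}$. With probability at least $1-\exp(10p-n\delta^2/25)$, the tuple $\vec v$ is $\delta$-balanced and has overlap at least $1/4$.
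\end{thm}

For the iterative procedure we measure the distance from $A$ to $B$ by $\kappa_B(A):=\kappa(B^{-1/2}AB^{-1/2})$. This is the ratio of the extreme eigenvalues of $B^{-1}A$. It is therefore unchanged if $A$ is multiplied by a positive scalar, or if $A,B$ are replaced by $GAG^\top,GBG^\top$ for an invertible $G$.

\begin{thm}\label{thm:contract}
Suppose $\vec v$ has overlap at least $\gamma>0$ and $B\in\PD(p)$ is a fixed point of $T_{\vec v}$. Then for every $A\in\PD(p)$,
$$\kappa_B(T_{\vec v}(A))-1\leq\left(1-\frac{\gamma}{\kappa(B)}\right)\left(\kappa_B(A)-1\right).$$
\end{thm}

\subsection{Organization of the paper}

Section~\ref{sec:samples} proves Theorem~\ref{thm:fixed} and deduces Theorems~\ref{thm:op} and~\ref{thm:frob}. Section~\ref{sec:iter}, which is not needed for those results, proves Theorems~\ref{thm:contract} and~\ref{thm:iter}. Both sections use Theorem~\ref{thm:random}, whose proof occupies Section~\ref{sec:random}.

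\section{Sample complexity bounds via overlap}\label{sec:samples}

All of our deterministic results come from the following lemma.

\begin{lem}[Spread of the spectrum]\label{lem:key}
Suppose $\vec v$ is $\delta$-balanced and has overlap at least $\gamma$. Let $m\leq M$ be the extreme eigenvalues of $A\in\PD(p)$, and let $m'\leq M'$ be those of $T_{\vec v}(A)$. Then $m'\geq(1-\delta)m$ and
\begin{equation}\label{eq:key}
M'-m'\leq(1-\gamma)(M-m)+\delta(M+m).
\end{equation}
\end{lem}

\begin{proof}
Since $v_i$ is a unit vector, the weight $w_i=1/(v_i^\top A^{-1}v_i)$ lies in $[m,M]$. Let $a,b$ be unit eigenvectors of $T_{\vec v}(A)$ for $M',m'$, and put $\alpha_i=\frac pn\ip{v_i}{a}^2$ and $\beta_i=\frac pn\ip{v_i}{b}^2$. Then $M'=\sum_i\alpha_iw_i$ and $m'=\sum_i\beta_iw_i$. Balance gives $\sum_i\alpha_i\leq1+\delta$ and $\sum_i\beta_i\geq1-\delta$, so
$$(1+\delta)M-M'\geq\sum_i\alpha_i(M-w_i),\qquad m'-(1-\delta)m\geq\sum_i\beta_i(w_i-m).$$
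Every summand is nonnegative, so in particular $m'\geq(1-\delta)m$. Now lower both $\alpha_i$ and $\beta_i$ to $\min\{\alpha_i,\beta_i\}$ and add the two inequalities. The weights cancel, leaving
$$(M-m)+\delta(M+m)-(M'-m')\geq(M-m)\sum_i\min\{\alpha_i,\beta_i\}\geq\gamma(M-m),$$
which is \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
At a fixed point $M'=M$ and $m'=m$, so \eqref{eq:key} reads $(\gamma-\delta)M\leq(\gamma+\delta)m$.
\end{proof}

The trace normalization turns a condition number into an error bound.

\begin{lem}\label{lem:norm}
If $A,B\in\PD(p)$ have the same trace, then $\|I_p-B^{1/2}A^{-1}B^{1/2}\|_{op}\leq\kappa_B(A)-1$.
\end{lem}

\begin{proof}
Let $m\leq M$ be the extreme eigenvalues of $B^{-1/2}AB^{-1/2}$. Taking traces in $mB\preceq A\preceq MB$ gives $m\leq1\leq M$. Hence the spectrum of $B^{1/2}A^{-1}B^{1/2}$ lies in $[1/M,1/m]\subseteq[m/M,M/m]$, and every point of this interval is within $M/m-1$ of $1$.
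\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:op} and~\ref{thm:frob}]
Apply Theorem~\ref{thm:random} with $\delta=\eps/16$. If $n\geq Cp/\eps^2$ with $C$ large enough, the failure probability is at most $\exp(-cn\eps^2)$. By Observation~\ref{obs:equiv}, $B=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ is a fixed point of $T_{\vec v}$. Theorem~\ref{thm:fixed} with $\gamma=1/4$ therefore gives
\begin{equation}\label{eq:kappa}
\kappa_\Sigma(\widehat\Sigma)=\kappa(B)\leq\frac{4+\eps}{4-\eps}\leq1+\eps.
\end{equation}
Since $\tr\widehat\Sigma=\tr\Sigma$, Lemma~\ref{lem:norm} yields Theorem~\ref{thm:op}. Theorem~\ref{thm:frob} follows by using accuracy $\eps/\sqrt p$ and the inequality $\|\cdot\|_F\leq\sqrt p\,\|\cdot\|_{op}$.
\end{proof}

\section{Fast convergence from overlap}\label{sec:iter}

When $\delta=0$, Lemma~\ref{lem:key} is a contraction estimate valid on all of $\PD(p)$. Following \cite{FM20}, we arrange exact balance by moving the fixed point to the identity. This costs a factor of at most $\kappa(B)$ in the overlap.

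\begin{proof}[Proof of Theorem~\ref{thm:contract}]
Let $z_i=B^{-1/2}v_i/\|B^{-1/2}v_i\|$. By Observation~\ref{obs:equiv},
\begin{equation}\label{eq:conj}
T_{\vec z}(B^{-1/2}AB^{-1/2})=B^{-1/2}\,T_{\vec v}(A)\,B^{-1/2}.
\end{equation}
Taking $A=B$ gives $T_{\vec z}(I_p)=I_p$, so $\vec z$ is $0$-balanced. For a unit vector $a$, let $\tilde a=B^{-1/2}a/\|B^{-1/2}a\|$. Then
$$\ip{z_i}{a}^2=\frac{a^\top B^{-1}a}{v_i^\top B^{-1}v_i}\,\ip{v_i}{\tilde a}^2\geq\frac{\ip{v_i}{\tilde a}^2}{\kappa(B)},$$
so $F_{\vec z}(a,b)\geq F_{\vec v}(\tilde a,\tilde b)/\kappa(B)\geq\gamma/\kappa(B)$. Apply Lemma~\ref{lem:key} to the tuple $\vec z$ and the matrix $B^{-1/2}AB^{-1/2}$. It gives $m'\geq m$ and $M'-m'\leq(1-\gamma/\kappa(B))(M-m)$, and hence
$$\frac{M'-m'}{m'}\leq\left(1-\frac{\gamma}{\kappa(B)}\right)\frac{M-m}{m}.$$
By \eqref{eq:conj}, this is the desired inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iter}]
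Work on the event from the proof of Theorem~\ref{thm:op} with accuracy $1$. There $\vec v$ has overlap at least $1/4$, and by \eqref{eq:kappa} the fixed point $B=\Sigma^{-1/2}\widehat\Sigma\Sigma^{-1/2}$ has $\kappa(B)\leq2$. By Observation~\ref{obs:equiv}, the matrices $A_t=\Sigma^{-1/2}\Sigma_t\Sigma^{-1/2}$ satisfy $A_{t+1}=T_{\vec v}(A_t)$. Also $A_0=\Sigma^{-1}$, so $\kappa_B(A_0)\leq\kappa(B)\kappa(A_0)\leq2\kappa(\Sigma)$. Applying Theorem~\ref{thm:contract} $t$ times,
$$\kappa_{\widehat\Sigma}(\overline\Sigma_t)-1=\kappa_B(A_t)-1\leq2\kappa(\Sigma)\,(7/8)^t.$$
Both $\overline\Sigma_t$ and $\widehat\Sigma$ have trace $p$, so Lemma~\ref{lem:norm} gives the spectral bound. The Frobenius bound follows from $\|\cdot\|_F\leq\sqrt p\,\|\cdot\|_{op}$ and $7/8\leq e^{-1/8}$.
\end{proof}

\section{Overlap for random unit vectors}\label{sec:random}

It remains to prove Theorem~\ref{thm:random}. We show that $F_{\vec v}$ is close to its mean at every pair of points of a net of constant mesh. The pairs $(a,a)$ give balance, and balance then carries the lower bound on $F_{\vec v}$ from the net to the whole sphere.

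\subsection{Probabilistic preliminaries}

We use two textbook facts.

\begin{lem}[Bernstein's inequality, {\cite[Theorem 2.10 and Corollary 2.11]{BLM13}}]\label{lem:bernstein}
Let $Y_1,\dots,Y_n$ be independent copies of a real random variable $Y$ with $\EE|Y|^k\leq\frac{k!}{2}\sigma^2K^{k-2}$ for all integers $k\geq2$. Then for $s>0$,
$$\Pr\left[\Big|\frac1n\sum_{i=1}^nY_i-\EE Y\Big|\geq s\right]\leq2\exp\left(-\frac{ns^2}{2(\sigma^2+Ks)}\right).$$
\end{lem}

\begin{lem}[Nets, {\cite[Lemmas 5.2 and 5.4]{Ver12}}]\label{lem:net}
For $0<\eta<1/2$ there is a set $N\subset\Ess^{p-1}$ with $|N|\leq(1+2/\eta)^p$ such that every unit vector is within distance $\eta$ of $N$. For such a set, every symmetric matrix $E$ satisfies $\|E\|_{op}\leq(1-2\eta)^{-1}\max_{a\in N}|a^\top Ea|$.
\end{lem}

\subsection{The overlap of random unit vectors}

We first consider a single term of \eqref{eq:F}.

\begin{lem}\label{lem:moments}
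Fix $a,b\in\Ess^{p-1}$, let $v$ be uniform on $\Ess^{p-1}$, and let $Y=p\min\{\ip va^2,\ip vb^2\}$. Then $\EE Y\geq1-2/\pi$, and $\EE Y=1$ if $a=b$. Moreover, $Y$ satisfies the hypothesis of Lemma~\ref{lem:bernstein} with $\sigma^2=3$ and $K=2$.
\end{lem}

\begin{proof}
Write a standard Gaussian vector as $g=Rv$, where $R=\|g\|$ is independent of $v$ and $\EE R^2=p$. Put $Z=\min\{\ip ga^2,\ip gb^2\}=(R^2/p)\,Y$. Then $\EE Y=\EE Z$. For $k\geq2$, Jensen's inequality gives $\EE(R^2/p)^k\geq1$, so
$$\EE Y^k\leq\EE Z^k\leq\EE\ip ga^{2k}=3\prod_{j=3}^k(2j-1)\leq\frac{k!}{2}\cdot3\cdot2^{k-2}.$$
To compute the mean, use $2\min\{r,s\}=r+s-|r-s|$ to write
$$2Z=\ip ga^2+\ip gb^2-|\ip{g}{a+b}|\,|\ip{g}{a-b}|.$$
The last two factors are independent because $a+b\perp a-b$, and $\EE|\ip gy|=\sqrt{2/\pi}\,\|y\|$ for every $y$. Thus
$$\EE Z=1-\frac1\pi\|a+b\|\,\|a-b\|=1-\frac2\pi\sqrt{1-\ip ab^2},$$
which gives both claims about $\EE Y$.
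\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Write $F=F_{\vec v}$, and take $N$ from Lemma~\ref{lem:net} with $\eta=1/40$, so that $|N|\leq81^p$. By Lemmas~\ref{lem:bernstein} and~\ref{lem:moments} and a union bound,
\begin{equation}\label{eq:net}
|F(a,b)-\EE F(a,b)|\leq\delta/2\qquad\text{for all }a,b\in N,
\end{equation}
except with probability at most
$$2\cdot81^{2p}\exp\left(-\frac{n\delta^2}{24+8\delta}\right)\leq\exp\left(10p-\frac{n\delta^2}{25}\right).$$
Assume that \eqref{eq:net} holds.

\medskip\noindent\textbf{Balance.}
Let $E=\frac pn\sum_iv_iv_i^\top-I_p$. For $a\in N$ we have $|a^\top Ea|=|F(a,a)-1|\leq\delta/2$, so $\|E\|_{op}\leq\delta$ by Lemma~\ref{lem:net}.

\medskip\noindent\textbf{Overlap.}
The number $\sqrt{F(a,b)}$ is the Euclidean norm of the vector in $\RR^n$ with coordinates
$$\sqrt{p/n}\,\min\{|\ip{v_i}{a}|,|\ip{v_i}{b}|\}.$$
Replacing $a$ by $a'$ changes the $i$th coordinate by at most $\sqrt{p/n}\,|\ip{v_i}{a-a'}|$. By balance, it therefore changes the norm by at most $\sqrt{1+\delta}\,\|a-a'\|$. The same holds for $b$. Given unit vectors $a,b$, choose $a',b'\in N$ within distance $1/40$ of them. By \eqref{eq:net} and Lemma~\ref{lem:moments},
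$$\sqrt{F(a,b)}\geq\sqrt{F(a',b')}-\frac{\sqrt{1+\delta}}{20}\geq\sqrt{1-\frac2\pi-\frac1{32}}-\frac{\sqrt{17/16}}{20}>0.57-0.06>\frac12.$$
Hence the overlap is at least $1/4$.
\end{proof}

\appendix

\section{Existence and uniqueness}\label{sec:exist}

The appeal to \cite{KT88} can be avoided. By Observation~\ref{obs:equiv}, the next lemma shows that Tyler's M-estimator exists whenever the conclusion of Theorem~\ref{thm:random} holds.

\begin{lem}
If $\vec v$ is $\frac1{16}$-balanced and has overlap at least $\frac14$, then $T_{\vec v}$ has a fixed point in $\PD(p)$, which is unique up to a positive scalar.
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of symmetric matrices $A$ with $\tr A=p$ and $\lambda_{\max}(A)\leq2\lambda_{\min}(A)$. It is a nonempty compact subset of $\PD(p)$, and it is convex because $\lambda_{\max}-2\lambda_{\min}$ is a convex function. For $A\in\mathcal K$ we have $M\leq2m$ in the notation of Lemma~\ref{lem:key}, so
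$$M'-m'\leq\tfrac34m+\tfrac3{16}m=\tfrac{15}{16}m\leq m'.$$
Thus the continuous map $A\mapsto p\,T_{\vec v}(A)/\tr T_{\vec v}(A)$ sends $\mathcal K$ to itself. By Brouwer's fixed point theorem, $T_{\vec v}(B)=\theta B$ for some $B\in\mathcal K$ and $\theta>0$. The definition of $T_{\vec v}$ gives $\tr(B^{-1}T_{\vec v}(B))=p$, so $\theta=1$. If $A$ is another fixed point, then Theorem~\ref{thm:contract} forces $\kappa_B(A)=1$, so $A$ is a multiple of $B$.
\end{proof}

\begin{thebibliography}{RKN23}

\bibitem[BLM13]{BLM13}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}.
Oxford University Press, 2013.

\bibitem[CPS15]{CPS15}
R.~Couillet, F.~Pascal, and J.~W. Silverstein.
The random matrix regime of Maronna's M-estimator with elliptically distributed samples.
\emph{Journal of Multivariate Analysis}, 139, 2015. arXiv:1311.7034.

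\bibitem[Dob56]{Dob56}
R.~L. Dobrushin.
Central limit theorem for nonstationary Markov chains.~I.
\emph{Theory of Probability and Its Applications}, 1, 1956.

\bibitem[FL89]{FL89}
J.~Franklin and J.~Lorenz.
On the scaling of multidimensional matrices.
\emph{Linear Algebra and its Applications}, 114/115, 1989.

\bibitem[FM20]{FM20}
C.~Franks and A.~Moitra.
Rigorous guarantees for Tyler's M-estimator via quantum expansion.
In \emph{Conference on Learning Theory}, 2020. arXiv:2002.00071.

\bibitem[GP15]{GP15}
T.~T. Georgiou and M.~Pavon.
Positive contraction mappings for classical and quantum Schr\"odinger systems.
\emph{Journal of Mathematical Physics}, 56, 2015.

\bibitem[GQ15]{GQ15}
S.~Gaubert and Z.~Qu.
Dobrushin's ergodicity coefficient for Markov operators on cones.
\emph{Integral Equations and Operator Theory}, 81, 2015. arXiv:1307.4649.

\bibitem[KLR19]{KLR19}
T.~C. Kwok, L.~C. Lau, and A.~Ramachandran.
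Spectral analysis of matrix scaling and operator scaling.
In \emph{IEEE Symposium on Foundations of Computer Science}, 2019.

\bibitem[KT88]{KT88}
J.~T. Kent and D.~E. Tyler.
Maximum likelihood estimation for the wrapped Cauchy distribution.
\emph{Journal of Applied Statistics}, 15, 1988.

\bibitem[LR25]{LR25}
L.~C. Lau and A.~Ramachandran.
Optimal bounds for Tyler's M-estimator for elliptical distributions.
arXiv:2510.13751, 2025.

\bibitem[RKN23]{RKN23}
E.~Romanov, G.~Kur, and B.~Nadler.
Tyler's and Maronna's M-estimators: non-asymptotic concentration results.
\emph{Journal of Multivariate Analysis}, 196, 2023. arXiv:2206.10167.

\bibitem[SW15]{SW15}
I.~Soloveychik and A.~Wiesel.
Performance analysis of Tyler's covariance estimator.
\emph{IEEE Transactions on Signal Processing}, 63, 2015. arXiv:1401.6926.

\bibitem[Tyl87]{Tyl87}
D.~E. Tyler.
A distribution-free M-estimator of multivariate scatter.
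\emph{The Annals of Statistics}, 15, 1987.

\bibitem[Ver12]{Ver12}
R.~Vershynin.
Introduction to the non-asymptotic analysis of random matrices.
In \emph{Compressed Sensing: Theory and Applications}. Cambridge University Press, 2012. arXiv:1011.3027.

\bibitem[ZCS16]{ZCS16}
T.~Zhang, X.~Cheng, and A.~Singer.
Mar\v{c}enko--Pastur law for Tyler's M-estimator.
\emph{Journal of Multivariate Analysis}, 149, 2016. arXiv:1401.3424.

\end{thebibliography}

\end{document}
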